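# A SHORT PROOF OF THE GENERAL MAXIMUM PRINCIPLE FOR PARTIALLY OBSERVED STOCHASTIC EVOLUTION CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Wu and Yang for partially observed stochastic evolution equations, in which the control enters the diffusion and the observation and ranges over a separable metric space. The coefficients are Lipschitz in the state and, at the optimal control, $C^2$ in the state with bounded second derivatives. The observation drift is bounded. As in their theorem, the adjoint processes are given (relaxed) transposition solutions. The proof rests on an exact formula for the cost increment and on a spike that shrinks to its right endpoint. It needs no second-order variational equation, no expansion of the Girsanov density, and no estimate of the martingale part of the operator-valued adjoint equation.

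**Mathematics Subject Classification.** 93E20, 60H15, 60G35.

**Keywords and phrases:** Maximum principle, stochastic evolution equation, partial observation, increment formula, transposition solution.

## 1. Introduction

The problem studied here is to minimize

$$\mathcal J(u(\cdot))=\mathbb E^u\Big[\int_0^T g(t,x(t),u(t))\,dt+c(x(T))\Big],\tag{1.1}$$

where the state evolves in a Hilbert space according to

$$dx(t)=\big(Ax(t)+a(t,x(t),u(t))\big)\,dt+b(t,x(t),u(t))\,dW_1(t),\qquad x(0)=x_0,\tag{1.2}$$

and the controller sees only

$$y(t)=\int_0^t h(s,x(s),u(s))\,ds+\widehat W(t).\tag{1.3}$$

Peng [13] treated fully observed finite-dimensional systems with controlled diffusion and a nonconvex control domain. He expanded the state to second order and introduced a second adjoint process $P$. Li and Tang [6] carried this method over to partial observation. In infinite dimensions, Lü and Zhang [8, 9] obtained $P$ as part of a relaxed transposition solution $(P,Q^{(\cdot)},\hat Q^{(\cdot)})$, while Du and Meng [2] and Fuhrman, Hu and Tessitore [3] defined it by a bilinear form. Liu and Tang [7] and Hu, Liu and Tang [4] describe it by an integral equation. All these proofs use first- and second-order variational equations.

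Wu and Yang [14, Thm. 4.4] established the maximum principle for (1.1)–(1.3). They expand both the state and the Girsanov density to second order. This takes four variational equations, ten moment estimates, and a further equation for a product of first variations. The terms containing $Q^{(\cdot)}$ and $\hat Q^{(\cdot)}$ must then be removed, for which they refer to [9, pp. 452–456].

We prove their theorem in three steps. Let $\xi$ be the difference between the perturbed and optimal states, and let $\rho$ be the ratio of the two densities.

1. Testing the two first-order adjoint equations with $\rho-1$ and $\rho\xi$ gives an exact formula for the cost increment (Lem. 4.2).
2. For a spike on $(\tau-\varepsilon,\tau]$, Taylor's formula and the definition of $P$ show that the times after $\tau$ contribute $\frac12\bar{\mathbb E}\langle P(\tau)\xi(\tau),\xi(\tau)\rangle+o(\varepsilon)$ (Lem. 4.3). The definition is used without forcing terms, so $Q^{(\cdot)}$ and $\hat Q^{(\cdot)}$ never appear.
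3. The operator $P(\tau)$ does not depend on $\varepsilon$, and martingale convergence identifies the limit (Lem. 4.4).

Several ingredients have precedents. Mou and Yong [12] derived the maximum principle for fully observed diffusions from a Hamiltonian representation of the cost increment. Representations of this kind also occur in sufficiency proofs [15, Ch. 3], in the method of successive approximations [5], and under partial observation with a convex control domain [11]. Ma, Meng and Tang [10] recently avoided state expansions for jump diffusions in $\mathbb R^n$, using an inverse stochastic flow and coefficients of class $C^{k+1}$ with $k>n/2+5$. Cutting the quadratic term at the end of the spike and approximating the state increment by a Gaussian one are taken from Du and Meng [2, Prop. 4.1], who pass to the limit using the time continuity of $P$; compare also [3].

What we add is the test process $\rho\xi$, which handles the interaction of state and density in one identity, and the placement of the spike, which makes time regularity of $P$ unnecessary. The adjoint processes are data of the theorem, here as in [14], and we use only their definitions. No lemma of [14] or [9] enters the proof.

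Section 2 recalls the definitions and Section 3 lists the assumptions. Section 4 contains the proof, and Section 5 gives an example.

We use the following notation.

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of the space at hand. All Hilbert spaces are real and separable.
- $\mathscr L$ and $\mathscr L_2$ denote spaces of bounded and of Hilbert–Schmidt operators.
- $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. In Section 4 the expectation is taken under the optimal measure $\bar{\mathbb P}$.
- $C$ is a constant that may change from line to line. It never depends on $\varepsilon$.

## 2. Preliminaries

In this section $B$ is a cylindrical Brownian motion on a Hilbert space $V$, relative to a filtration $\{\mathscr F_t\}$ that may be larger than its own. The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on a Hilbert space $H$. Processes are progressively measurable. We fix $p\in(1,2]$ and put

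$$p'=\frac p{p-1},\qquad m=2p',\qquad\text{so that}\quad \frac1p+\frac2m=1 .$$

The main case is $p=2$, $m=4$.

### 2.1. Stochastic evolution equations

The equation $dX=(AX+f)\,dt+\sigma\,dB$, $X(t_0)=\zeta$, is understood in the mild sense:

$$X(t)=S(t-t_0)\zeta+\int_{t_0}^tS(t-s)f(s)\,ds+\int_{t_0}^tS(t-s)\sigma(s)\,dB(s).\tag{2.1}$$

For $k\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\|X(t)\|_k\le C\Big[\|\zeta\|_k+\int_{t_0}^t\|f(s)\|_k\,ds+\Big(\int_{t_0}^t\|\sigma(s)\|_k^2\,ds\Big)^{1/2}\Big].\tag{2.2}$$

Suppose that $\sup_t\|X(t)\|_k<\infty$, $|f|\le C|X|+f_0$ and $|\sigma|\le C|X|+\sigma_0$. Squaring (2.2) and applying Gronwall's inequality shows that (2.2) holds with $f_0,\sigma_0$ in place of $f,\sigma$. We call this the *Gronwall form* of (2.2).

By the usual contraction argument, an equation whose coefficients are uniformly Lipschitz and of linear growth has a unique mild solution. This solution has a predictable version and is bounded in $L^k$ if its initial value lies in $L^k$; see [1, Ch. 7].

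### 2.2. Backward stochastic evolution equations

Consider

$$dY=-(A^*Y+G)\,dt+\mathcal Y\,dB,\qquad Y(T)=Y_T,$$

where $G$ may depend on $(Y,\mathcal Y)$.

**Definition 2.1** ([9], Def. 4.13). The pair $(Y,\mathcal Y)$ is a *transposition solution* if $Y$ is càdlàg as a map into $L^p(\Omega;H)$, $\int_0^T\|\mathcal Y\|_p^2\,dt<\infty$, and

$$\mathbb E\Big[\langle X(T),Y_T\rangle+\int_{t_0}^T\langle X,G\rangle\,dt\Big]=\mathbb E\Big[\langle\zeta,Y(t_0)\rangle+\int_{t_0}^T\big(\langle f,Y\rangle+\langle\sigma,\mathcal Y\rangle\big)\,dt\Big]\tag{2.3}$$

for every process (2.1) with $\zeta\in L^{p'}_{\mathscr F_{t_0}}(\Omega;H)$, $\int_{t_0}^T\|f\|_{p'}\,dt<\infty$ and $\mathbb E(\int_{t_0}^T|\sigma|^2dt)^{p'/2}<\infty$.

### 2.3. Operator-valued backward stochastic evolution equations

Let $J$ and $K$ be bounded processes with values in $\mathscr L(H)$ and $\mathscr L(H;\mathscr L_2(V;H))$. Consider

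$$dP=-\big[(A+J)^*P+P(A+J)+K^*PK+K^*Q+QK+F\big]dt+Q\,dB,\qquad P(T)=P_T.\tag{2.4}$$

A *relaxed transposition solution* $(P,Q^{(\cdot)},\hat Q^{(\cdot)})$ is defined in [9, Def. 12.8], reproduced as [14, Def. 2.10]. The definition prescribes a solution space and a duality identity for pairs of forced linear equations. We need only the following two parts of it, and only for almost every $t$.

**(P1)** $P$ is $\mathscr L(H)$-valued, $P(\cdot)w$ is progressive for each $w\in H$, and $\|P(t)\zeta\|_{2p/(p+1)}\le C\|\zeta\|_m$ for all $\zeta\in L^m_{\mathscr F_t}(\Omega;H)$.

**(P2)** For every such $\zeta$, the solution of $d\eta=(A+J)\eta\,ds+K\eta\,dB$, $\eta(t)=\zeta$, satisfies

$$\mathbb E\langle P(t)\zeta,\zeta\rangle=\mathbb E\Big[\langle P_T\eta(T),\eta(T)\rangle+\int_t^T\langle F\eta,\eta\rangle\,ds\Big].$$

Property (P1) belongs to the description of the solution space. Property (P2) is the duality identity with equal initial values and zero forcing.

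We note that (P1) bounds the operator norm:

$$\|P(t)\|_p\le C.\tag{2.5}$$

Indeed, let $(w_i)$ be dense in the unit sphere of $H$. Put $N=n\wedge\max_{i\le n}|P(t)w_i|$, and let $\theta$ be the first $w_i$ attaining this maximum. Taking $\zeta=N^{(p-1)/2}\theta$ in (P1) gives

$$(\mathbb EN^p)^{\frac{p+1}{2p}}\le C(\mathbb EN^p)^{\frac{p-1}{2p}}.$$

Thus $\|N\|_p\le C$, and (2.5) follows by monotone convergence as $n\to\infty$.

## 3. Statement of the problem

On $(\Omega,\mathscr F,\mathbb P)$, let $W_1$ and $y$ be independent cylindrical Brownian motions on Hilbert spaces $V_1$ and $V_2$. Let $\{\mathscr F_t\}$ and $\{\mathscr F^y_t\}$ be the augmented filtrations of $(W_1,y)$ and of $y$. Both are left-continuous. Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $H$, and let $x_0\in L^\infty_{\mathscr F_0}(\Omega;H)$.

The control domain $U$ is a separable metric space, and $\mathcal U[0,T]$ is the set of $U$-valued $\{\mathscr F_t^y\}$-predictable processes. The coefficients $a,b,g,h$ are defined on $[0,T]\times\Omega\times H\times U$ and take values in $H$, $\mathscr L_2(V_1;H)$, $\mathbb R$ and $V_2$, respectively. The terminal cost is $c:\Omega\times H\to\mathbb R$. Below, $\psi$ stands for any of $a,b,g,h$.

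**Condition 3.1.** *For each $(x,u)$, the process $\psi(\cdot,x,u)$ is progressive (predictable if $\psi=h$), and $c(x)$ is $\mathscr F_T$-measurable. For a.e. $(t,\omega)$, the map $\psi$ is continuous in $u$, and for all $x,x',u$,*

$$|\psi(t,x,u)-\psi(t,x',u)|+|c(x)-c(x')|\le C_L|x-x'|,$$

$$|\psi(t,0,u)|+|c(0)|+|h(t,x,u)|\le C_L.$$

For $u\in\mathcal U[0,T]$, let $x^u$ be the mild solution of (1.2), and put

$$Z^u(t)=\exp\Big(\int_0^t\langle h(s,x^u(s),u(s)),dy(s)\rangle-\frac12\int_0^t|h(s,x^u(s),u(s))|^2ds\Big).$$

Since $h$ is bounded, $Z^u$ is a martingale with moments of all orders. Let $d\mathbb P^u=Z^u(T)\,d\mathbb P$. By Girsanov's theorem [1, Thm. 10.14], the pair $(W_1,\widehat W)$ determined by (1.3) is a cylindrical $\{\mathscr F_t\}$-Brownian motion on $V_1\oplus V_2$ under $\mathbb P^u$. The expectation in (1.1) refers to this measure.

Let $\bar u$ minimize $\mathcal J$ over $\mathcal U[0,T]$, and write $\bar x=x^{\bar u}$.

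**Condition 3.2.** *For a.e. $(t,\omega)$, the maps $\psi(t,\cdot,\bar u(t))$ and $c$ are twice continuously Fréchet differentiable on $H$, with second derivatives bounded by $C_L$.*

**Remark 3.3.** These conditions follow from Conditions 3.1–3.4 of [14]. That paper also assumes differentiability at every control value, continuity of the derivatives in $u$, and a bound $|S(t)|\le e^{\lambda t}$. None of these is used below.

## 4. Maximum principle

Write $\psi(t)=\psi(t,\bar x(t),\bar u(t))$, and define $\psi_x(t)$ and $\psi_{xx}(t)$ in the same way. Write $\bar c,\bar c_x,\bar c_{xx}$ for the values of $c,c_x,c_{xx}$ at $\bar x(T)$.

From now on we work under $\bar{\mathbb P}=\mathbb P^{\bar u}$, with expectation $\bar{\mathbb E}$ and Brownian motion $(W_1,W_2)$, where

$$W_2(t)=y(t)-\int_0^th(s)\,ds .$$

The change of measure leaves (1.2) unchanged. By the Cauchy–Schwarz inequality, each $x^u$ still has bounded moments of all orders.

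Fix $u\in\mathcal U[0,T]$ and $\tau\in(0,T)$. For $0<\varepsilon<\tau$, let

$$E_\varepsilon=(\tau-\varepsilon,\tau],\qquad u^\varepsilon(t)=\begin{cases}u(t),&t\in E_\varepsilon,\\ \bar u(t),&t\notin E_\varepsilon,\end{cases}$$

and let $x^\varepsilon=x^{u^\varepsilon}$. Suppressing $\varepsilon$ from the notation, put

$$\xi=x^\varepsilon-\bar x,\qquad \rho=Z^{u^\varepsilon}/Z^{\bar u},\qquad \Delta c=c(x^\varepsilon(T))-\bar c,$$

$$\Delta\psi(t)=\psi(t,x^\varepsilon(t),u^\varepsilon(t))-\psi(t),\qquad \delta\psi(t)=\psi(t,\bar x(t),u(t))-\psi(t).$$

### 4.1. Estimates for the perturbed system

The definition of $Z^u$ gives $\rho(t)=\exp(\int_0^t\langle\Delta h,dW_2\rangle-\frac12\int_0^t|\Delta h|^2ds)$. Hence

$$\begin{aligned}d\xi&=(A\xi+\Delta a)\,dt+\Delta b\,dW_1,&\xi(0)&=0,\\ d\rho&=\rho\,\langle\Delta h,dW_2\rangle,&\rho(0)&=1.\end{aligned}\tag{4.1}$$

Since $\Delta h$ is bounded, $\rho$ is a martingale, and each of its moments is bounded uniformly in $t$ and $\varepsilon$. Condition 3.1 also gives

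$$|\Delta\psi-I_{E_\varepsilon}\delta\psi|\le C|\xi|,\qquad|\delta\psi|\le C(1+|\bar x|).\tag{4.2}$$

**Lemma 4.1.** *The process $\xi$ vanishes on $[0,\tau-\varepsilon]$, and for each $k\ge2$,*

$$\sup_{t\in[0,T]}\big(\|\xi(t)\|_k+\|\rho(t)-1\|_k\big)\le C\sqrt\varepsilon .$$

*Proof.* Both claims about $\xi$ follow from (4.2) and the Gronwall form of (2.2), with $f_0=\sigma_0=CI_{E_\varepsilon}(1+|\bar x|)$. Then (2.2) with $A=0$ gives

$$\|\rho(t)-1\|_k^2\le C\int_0^T\|\rho\|_{2k}^2\|\Delta h\|_{2k}^2\,ds\le C\int_0^T(\varepsilon+I_{E_\varepsilon})\,ds\le C\varepsilon.\qquad\square$$

### 4.2. Adjoint equations and the cost increment

The two first-order adjoint equations are

$$dz=-g(t)\,dt+\langle z_2,dW_2\rangle,\qquad z(T)=\bar c,\tag{4.3}$$

$$dq=-\big(A^*q+\mathcal H_x(t)\big)dt+q_1\,dW_1+q_2\,dW_2,\qquad q(T)=\bar c_x.\tag{4.4}$$

Here $\mathcal H$ is the Hamiltonian with the adjoint processes inserted:

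$$\mathcal H(t,x,u)=\langle q(t),a(t,x,u)\rangle+\langle q_1(t),b(t,x,u)\rangle+g(t,x,u)+\langle z_2(t),h(t,x,u)\rangle .$$

We apply to $\mathcal H$ the abbreviations introduced for $\psi$. In particular, $\mathcal H_x=a_x^*q+b_x^*q_1+g_x+h_x^*z_2$.

The second-order adjoint equation is (2.4) with

$$B=W_1,\quad J=a_x,\quad K=b_x,\quad F=\mathcal H_{xx}+q_2h_x+h_x^*q_2^*,\quad P_T=\bar c_{xx}.\tag{4.5}$$

These are equations (4.32), (4.38) and (4.47) of [14], posed under $\bar{\mathbb P}$ in the filtration $\{\mathscr F_t\}$. In (4.38) of [14] the generator is printed as $A$. It is used there as $A^*$, as the duality relations (4.39) and (4.43) of that paper show.

Let $(z,z_2)$ and $(q,q_1,q_2)$ be transposition solutions of (4.3) and (4.4), and let $P$ satisfy (P1) and (P2) for the data (4.5). We consider only times $\tau$ at which (P1) and (P2) hold.

**Lemma 4.2.** *Put*

$$R=\Delta\mathcal H-\langle\mathcal H_x,\xi\rangle+\langle q_2\Delta h,\xi\rangle,\qquad R^c=\Delta c-\langle\bar c_x,\xi(T)\rangle .$$

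*Then*

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\Big[\int_0^T\rho R\,dt+\rho(T)R^c\Big].\tag{4.6}$$

*Proof.* The data of the two test processes below have bounded moments of all orders, so they are admissible in (2.3).

Since $\rho$ is the density process of $\mathbb P^{u^\varepsilon}$ with respect to $\bar{\mathbb P}$,

$$\mathcal J(u^\varepsilon)=\bar{\mathbb E}\Big[\int_0^T\rho\,(g+\Delta g)\,dt+\rho(T)(\bar c+\Delta c)\Big].$$

Testing (4.3) with $\rho-1$ gives

$$\bar{\mathbb E}\Big[(\rho(T)-1)\bar c+\int_0^T(\rho-1)g\,dt\Big]=\bar{\mathbb E}\int_0^T\rho\langle\Delta h,z_2\rangle\,dt .$$

Therefore

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\Big[\int_0^T\rho\big(\Delta g+\langle\Delta h,z_2\rangle\big)dt+\rho(T)\Delta c\Big].\tag{4.7}$$

Next fix $t$. For $s\le t$,

$$S(t-s)\xi(s)=\int_0^sS(t-r)\Delta a(r)\,dr+\int_0^sS(t-r)\Delta b(r)\,dW_1(r).$$

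The right side is an ordinary Itô process in $s$. Its covariation with $\rho$ vanishes, because $\rho$ is driven by $W_2$. The product rule on $[0,t]$ gives

$$\rho(t)\xi(t)=\int_0^tS(t-s)\big[\rho\Delta a\,ds+\rho\Delta b\,dW_1+\rho\,\xi\,\langle\Delta h,dW_2\rangle\big].$$

So $\rho\xi$ has the form (2.1). The Hilbert–Schmidt inner product of $q_2$ with the rank-one operator $\xi\langle\Delta h,\cdot\rangle$ is $\langle q_2\Delta h,\xi\rangle$. Testing (4.4) with $\rho\xi$ thus gives

$$0=\bar{\mathbb E}\Big[\int_0^T\rho\big(\langle\Delta a,q\rangle+\langle\Delta b,q_1\rangle+\langle q_2\Delta h,\xi\rangle-\langle\mathcal H_x,\xi\rangle\big)dt-\rho(T)\langle\bar c_x,\xi(T)\rangle\Big].$$

Adding this to (4.7) proves (4.6). $\square$

**Lemma 4.3.** *As $\varepsilon\to0$,*

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)=\bar{\mathbb E}\int_{E_\varepsilon}\delta\mathcal H\,dt+\frac12\bar{\mathbb E}\langle P(\tau)\xi(\tau),\xi(\tau)\rangle+o(\varepsilon).$$

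*Proof.* Put $\Lambda=1+|q|+|q_1|+|q_2|+|z_2|$. Then $\int_0^T\|\Lambda\|_p^2\,dt<\infty$ and $|F|\le C\Lambda$. Before the spike, $R=0$. We treat the rest of (4.6) in two parts.

*During the spike.* By (4.2) and the boundedness of $h$, on $E_\varepsilon$ we have $|R-\delta\mathcal H|\le C\Lambda|\xi|$ and $|\delta\mathcal H|\le C\Lambda(1+|\bar x|)$. Hence

$$|\rho R-\delta\mathcal H|\le C\Lambda\big(\rho|\xi|+|\rho-1|(1+|\bar x|)\big).$$

By Lemma 4.1, the last factor is $O(\sqrt\varepsilon)$ in $L^{p'}$, uniformly in $t$. Consequently,

$$\bar{\mathbb E}\int_{E_\varepsilon}|\rho R-\delta\mathcal H|\,dt\le C\sqrt\varepsilon\int_{E_\varepsilon}\|\Lambda\|_p\,dt\le C\varepsilon\Big(\int_{E_\varepsilon}\|\Lambda\|_p^2\,dt\Big)^{1/2}=o(\varepsilon).\tag{4.8}$$

*After the spike.* For $t>\tau$ we have $u^\varepsilon(t)=\bar u(t)$. Expand $\mathcal H(t,\cdot,\bar u(t))$ to second order and $h(t,\cdot,\bar u(t))$ to first order at $\bar x(t)$. By the definition of $F$,

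$$R=\tfrac12\langle F\xi,\xi\rangle+r(t,\xi)|\xi|^2,$$

where $r$ does not depend on $\varepsilon$. Condition 3.2 gives, for a.e. $(t,\omega)$,

$$|r(t,w)|\le C\Lambda(t),\qquad \lim_{w\to0}r(t,w)=r(t,0)=0 .$$

By Lemma 4.1, every sequence $\varepsilon_n\to0$ has a subsequence along which $\xi\to0$ almost everywhere on $(\tau,T)\times\Omega$. Dominated convergence therefore gives $r(\cdot,\xi)\to0$ in $L^p((\tau,T)\times\Omega)$. Now

$$\big|\rho R-\tfrac12\langle F\xi,\xi\rangle\big|\le C\Lambda|\rho-1||\xi|^2+|r(t,\xi)||\xi|^2 .$$

Uniformly in $t$, the $L^{p'}$ norms of $|\rho-1||\xi|^2$ and $|\xi|^2$ are $O(\varepsilon^{3/2})$ and $O(\varepsilon)$. So the right side has integral $o(\varepsilon)$ over $(\tau,T)\times\Omega$. The same argument applies to $R^c$, with $\bar c_{xx}$ in place of $F$ and $1$ in place of $\Lambda$. We obtain

$$\bar{\mathbb E}\Big[\int_\tau^T\rho R\,dt+\rho(T)R^c\Big]=\frac12\bar{\mathbb E}\Big[\int_\tau^T\langle F\xi,\xi\rangle\,dt+\langle\bar c_{xx}\xi(T),\xi(T)\rangle\Big]+o(\varepsilon).\tag{4.9}$$

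Let $\eta$ be the process in (P2) with $t=\tau$ and $\zeta=\xi(\tau)$. The difference $\xi-\eta$ vanishes at $\tau$, and on $(\tau,T]$ its coefficients satisfy

$$|\Delta a-a_x\eta|+|\Delta b-b_x\eta|\le C|\xi-\eta|+C|\xi|^2 .$$

The Gronwall form of (2.2) gives $\sup_{t\ge\tau}\|\xi(t)-\eta(t)\|_m\le C\varepsilon$. By Hölder's inequality with exponents $p,m,m$, replacing $\xi$ by $\eta$ changes the right side of (4.9) by $O(\varepsilon^{3/2})$. By (P2), that side therefore equals $\frac12\bar{\mathbb E}\langle P(\tau)\xi(\tau),\xi(\tau)\rangle+o(\varepsilon)$. Together with (4.6) and (4.8), this proves the lemma. $\square$

**Lemma 4.4.** *For almost every $\tau$,*

$$\lim_{\varepsilon\to0}\frac1\varepsilon\bar{\mathbb E}\langle P(\tau)\xi(\tau),\xi(\tau)\rangle=\bar{\mathbb E}\langle P(\tau)\delta b(\tau),\delta b(\tau)\rangle_{\mathscr L_2(V_1;H)} .$$

*Proof.* The map $s\mapsto\delta b(s)$ is bounded and Bochner measurable with values in $L^m(\Omega;\mathscr L_2(V_1;H))$. By Lebesgue's differentiation theorem, almost every $\tau$ satisfies

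$$\frac1\varepsilon\int_{E_\varepsilon}\|\delta b(s)-\delta b(\tau)\|_m^2\,ds\to0.\tag{4.10}$$

Fix such a $\tau$ and an orthonormal basis $(e_j)$ of $V_1$, and let $0<\kappa<1$. By truncation, projection and martingale convergence, there is a bounded $\mathscr L_2(V_1;H)$-valued random variable $\beta$ such that:

- $\|\delta b(\tau)-\beta\|_m\le\kappa$;
- $\beta e_j=0$ for all $j$ larger than some $n$;
- $\beta$ is $\mathscr F_{s_0}$-measurable for some $s_0<\tau$.

For $\varepsilon<\tau-s_0$, put

$$\zeta_\varepsilon=\frac1{\sqrt\varepsilon}\int_{E_\varepsilon}\beta\,dW_1=\sum_{j\le n}\gamma_j\,\beta e_j,\qquad\gamma_j=\frac1{\sqrt\varepsilon}\int_{E_\varepsilon}\langle e_j,dW_1\rangle .$$

The $\gamma_j$ are independent standard Gaussian variables, independent of $\mathscr F_{\tau-\varepsilon}$.

We first compare $\xi(\tau)$ with $\sqrt\varepsilon\,\zeta_\varepsilon$. The drift part of $\xi(\tau)$ is $O(\varepsilon)$ in $L^m$. For $s\in E_\varepsilon$, the difference of the stochastic integrands is

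$$\begin{aligned}S(\tau-s)\Delta b(s)-\beta={}&S(\tau-s)\big(\Delta b(s)-\delta b(\tau)\big)\\&+(S(\tau-s)-I)\,\delta b(\tau)+\big(\delta b(\tau)-\beta\big).\end{aligned}$$

For each of the first two terms, the average over $E_\varepsilon$ of the squared $L^m$ norm tends to zero. For the first term this follows from (4.2), Lemma 4.1 and (4.10). For the second it follows from the strong continuity of $S$ and dominated convergence. Hence (2.2) with $A=0$ gives

$$\limsup_{\varepsilon\to0}\|\varepsilon^{-1/2}\xi(\tau)-\zeta_\varepsilon\|_m\le C\kappa,\tag{4.11}$$

with $C$ independent of $\kappa$ and $\beta$.

Next, the variables $Y_{ij}=\langle P(\tau)\beta e_i,\beta e_j\rangle$ lie in $L^p_{\mathscr F_\tau}(\Omega)$ by (2.5), and they do not depend on $\varepsilon$. Since $\mathscr F_{\tau-}=\mathscr F_\tau$, martingale convergence gives $\bar{\mathbb E}[Y_{ij}\mid\mathscr F_{\tau-\varepsilon}]\to Y_{ij}$ in $L^p$. This conditional expectation is independent of $\gamma_i\gamma_j$, whose $L^{p'}$ norm does not depend on $\varepsilon$. Therefore

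$$\bar{\mathbb E}\langle P(\tau)\zeta_\varepsilon,\zeta_\varepsilon\rangle=\sum_{i,j\le n}\bar{\mathbb E}[Y_{ij}\gamma_i\gamma_j]\longrightarrow\sum_{j\le n}\bar{\mathbb E}Y_{jj}=\bar{\mathbb E}\langle P(\tau)\beta,\beta\rangle.\tag{4.12}$$

By (2.5), the map $\zeta\mapsto\bar{\mathbb E}\langle P(\tau)\zeta,\zeta\rangle$ is Lipschitz on bounded subsets of $L^m$, for both $H$-valued and $\mathscr L_2(V_1;H)$-valued $\zeta$. Lemma 4.1, (4.11) and (4.12) now give

$$\limsup_{\varepsilon\to0}\Big|\frac1\varepsilon\bar{\mathbb E}\langle P(\tau)\xi(\tau),\xi(\tau)\rangle-\bar{\mathbb E}\langle P(\tau)\delta b(\tau),\delta b(\tau)\rangle\Big|\le C\kappa .$$

Let $\kappa\to0$. $\square$

### 4.3. The maximum principle

By Remark 3.3, the following statement contains Theorem 4.4 of [14].

**Theorem 4.5.** *Let $(\bar x,\bar u)$ be an optimal pair for the problem of Section 3, and assume Conditions 3.1 and 3.2. Let $(z,z_2)$ and $(q,q_1,q_2)$ be transposition solutions of (4.3) and (4.4). Let $(P,Q^{(\cdot)},\hat Q^{(\cdot)})$ be a relaxed transposition solution of (2.4) with the data (4.5). For $v\in U$, put*

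$$\begin{aligned}\Gamma(t,v)={}&\mathcal H(t,\bar x(t),v)-\mathcal H(t,\bar x(t),\bar u(t))\\&+\frac12\Big\langle P(t)\big(b(t,\bar x(t),v)-b(t)\big),\,b(t,\bar x(t),v)-b(t)\Big\rangle_{\mathscr L_2(V_1;H)} .\end{aligned}$$

*Then, for almost every $t\in[0,T]$ and every $v\in U$,*

$$\bar{\mathbb E}\big[\Gamma(t,v)\,\big|\,\mathscr F_t^y\big]\ge0\qquad\text{a.s.}\tag{4.13}$$

*Proof.* The function $\Gamma$ is continuous in $v$ and satisfies

$$|\Gamma(t,v)|\le C\big(\Lambda(t)+|P(t)|\big)(1+|\bar x(t)|)^2 .\tag{4.14}$$

By (2.5), the right side is integrable on $[0,T]\times\Omega$.

Let $u\in\mathcal U[0,T]$. Divide the inequality $\mathcal J(u^\varepsilon)-\mathcal J(\bar u)\ge0$ by $\varepsilon$ and let $\varepsilon\to0$. Lemmas 4.3 and 4.4, with Lebesgue's differentiation theorem for $\bar{\mathbb E}\,\delta\mathcal H$, give

$$\bar{\mathbb E}\,\Gamma(\tau,u(\tau))\ge0\qquad\text{for a.e. }\tau .\tag{4.15}$$

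Fix $v\in U$, and let $\pi$ be the $\{\mathscr F_t^y\}$-predictable projection of $\Gamma(\cdot,v)$ under $\bar{\mathbb P}$. Since $\mathscr F^y_{t-}=\mathscr F^y_t$, we have $\pi(t)=\bar{\mathbb E}[\Gamma(t,v)\mid\mathscr F_t^y]$ for a.e. $t$. The control equal to $v$ on $\{\pi<0\}$ and to $\bar u$ elsewhere is admissible. As $\Gamma(t,\bar u(t))=0$, inequality (4.15) for this control reads

$$\bar{\mathbb E}\big[\pi(\tau)I_{\{\pi(\tau)<0\}}\big]\ge0\qquad\text{for a.e. }\tau .$$

Hence $\pi(\tau)\ge0$ a.s. for a.e. $\tau$, which is (4.13) for this $v$.

Finally, apply this to all $v$ in a countable dense subset of $U$. Outside a single null set of times, continuity in $v$, the bound (4.14) and dominated convergence extend (4.13) to every $v\in U$. $\square$

## 5. Example

The term $\langle q_2\Delta h,\xi\rangle$ in Lemma 4.2 produces the correction $q_2h_x+h_x^*q_2^*$ in (4.5). In the following scalar problem this correction alone rules out a control.

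**Example 5.1.** Let $H=V_1=V_2=\mathbb R$, $U=\{0,1\}$, $A=0$, $x_0=0$, and

$$a=g=0,\qquad b=u,\qquad h=\sin x,\qquad c(x)=\sin y(T)\,\sin x .$$

Suppose that $\bar u\equiv0$ were optimal. Then $\bar x=0$, $\bar{\mathbb P}=\mathbb P$ and $W_2=y$. The first-order adjoint processes are $z=z_2=q_1=0$ and

$$q(t)=e^{-(T-t)/2}\sin y(t),\qquad q_2(t)=e^{-(T-t)/2}\cos y(t).$$

Thus $\mathcal H\equiv0$, $\bar c_{xx}=0$ and $F=2q_2$. Since $q_2$ is a martingale, (P2) gives $P(t)=2(T-t)q_2(t)$. With $v=1$, inequality (4.13) would force $\cos y(t)\ge0$ a.s. for a.e. $t$, which is false. So the zero control is not optimal.

## 6. Conclusion

Under Conditions 3.1 and 3.2, the maximum principle of [14] follows from the exact identity (4.6), a Taylor expansion of its integrand, and a Gaussian limit at a fixed time. The only linearized equation in the proof is the one that defines $P$. Since only (P1) and (P2) are used, the conclusion also holds for any operator process with these two properties, whether it comes from a relaxed transposition solution or from a bilinear form as in [2].
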